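# GATE HISTORIES AS MEMORY: A SHORT PROOF OF UNIVERSALITY FOR STOCHASTIC JUMP TRANSFORMERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof that stochastic jump transformers on a compact convex set approximate exactly the continuous nonlinear Markov kernels, even when only their rates read the context. Each particle stores its whole history of moves in its distance from a fixed point. The initial context then remains exactly recoverable whatever the rates are, so no error propagates through the evolving context. A telescoping product turns the stored bits into a sample of the target law. The only approximation theorem invoked is Stone–Weierstrass, and one attention head suffices. As a by-product, the number of stochastic blocks drops from polynomial to logarithmic in the inverse accuracy.

## 1 INTRODUCTION

We reprove Theorem A of *In-context maps as a collision operator: stochastic jump transformer* (Anonymous, 2026), cited below as SJT. A block of that architecture proposes a jump for a pair of particles and accepts it with a probability computed by attention. The theorem characterizes the conditional laws that such blocks can approximate. It offers two realizations: a single block whose jump map reads the context, and several blocks in which only the rates do.

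The second realization is the hard one, because every jump alters the context that later rates must read. SJT builds an ideal scheme from which the initial context can be recovered. Approximate rates can move particles off the states of that scheme, so a further stability analysis compares the ideal and learned contexts. Here we reserve a copy of the state space for *every* possible history of moves. Recovery then depends only on where particles can be, and not on the probabilities with which they get there.

**Related work.** The only earlier proof of the theorem known to us is that of SJT. We keep its extension and closure arguments, its reduction to finite mixtures, its use of a sign to choose which member of a pair moves, and its plan of encoding into disjoint copies, selecting, and decoding. All of these are proved below. Finite mixtures also underlie De Bie et al. (2019) and Kratsios (2023), and layer-by-layer redistribution of probability is familiar from narrow stochastic networks (Merkh & Montúfar, 2019).

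For its coefficients, SJT imports the transformer universality theorem of Furuya et al. (2025). We instead combine three known ideas in one direct argument: density of mean-pooled networks (Pevný & Kovařík, 2019), the classical algebra of exponentials (see Pinkus, 1999, for background), and the register construction for narrow networks (Kidger & Lyons, 2020). De Feo (2026) also realizes shallow networks exactly by transformers, for a fixed number of tokens. Our selection rule is weighted reservoir sampling (Chao, 1982). The optional depth bound uses random coding (Shannon, 1948) with the containment decoder of superimposed codes (Kautz & Singleton, 1964).

**Results.** Section 2 states Theorem A and compares the two proofs. Appendices A and B contain the entire proof, including the dimension bounds and exchange symmetry. Section 3 states the logarithmic depth bound, which is proved in Appendix C and is not needed for Theorem A.

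### 1.1 Coefficient modules: the admitted operations

Throughout, $E\subset\mathbb R^d$ is nonempty, compact, and convex, with diameter $D$ and nearest-point projection $\Pi_E$. Spaces of probability measures carry $W_1$, products carry the sum metric, and $\mathcal X=\mathcal P(E)\times E$. We write $t_+=\max(t,0)$.

We use the architecture of SJT unchanged. A *module* receives a context $\mu\in\mathcal P(E)$ and a query $q$, and lifts both affinely to tokens. It then applies finitely many shared tokenwise ReLU networks (MLPs) and residual attention layers with exponential scores. The query token reads the context but adds no mass to it. Outputs may be clipped to an interval or projected onto a closed convex set.

### 1.2 Stochastic blocks: kernels and their composition

Fix $h>0$ and a mark law $\nu$. A *law-level block* has a rate $\lambda\in[0,h^{-1}]$ and a jump map $\Phi=(\Phi^1,\Phi^2)\in E^2$, computed by modules from $\mu$ and the pair query $q=(z,z_*,\xi)$. Its kernel is

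$$
P(\mu,z)=\iint\Big[\big(1-h\lambda(\mu,q)\big)\delta_z+h\lambda(\mu,q)\,\delta_{\Phi^1(\mu,q)}\Big]\,\mu(\mathrm dz_*)\,\nu(\mathrm d\xi).\tag{1}
$$

A block may be preceded by a deterministic in-context update. As in SJT, the constructions take this update to be the identity. A block is *exchange symmetric* if swapping $z$ and $z_*$, along with a fixed $\nu$-preserving involution of the mark, preserves $\lambda$ and swaps $\Phi^1$ and $\Phi^2$.

Blocks $P_1,P_2,\dots$ are composed with fresh randomness and an updated context:

$$
X_j\mid X_{j-1}\sim P_j(\mu_{j-1},X_{j-1}),\qquad \mu_j=\int P_j(\mu_{j-1},w)\,\mu_{j-1}(\mathrm dw),\qquad \mu_0=\mu.\tag{2}
$$

The kernel of the composition sends $(\mu,z)$ to the law of the last state when $X_0=z$. If instead $X_0\sim\mu$, then $X_j\sim\mu_j$.

## 2 Which ingredients does universality need?

A map $\widehat F:\mathcal P(E)\to\mathcal P(E^2)$ *preserves ancestry* if the first marginal of $\widehat F(\mu)$ is always $\mu$. Let $\mathcal I\subset\mathcal X$ consist of the pairs $(\rho,z)$ with $\rho$ finitely supported and $\rho(\{z\})>0$. For ancestry-preserving maps, define on $\mathcal I$

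$$
K^{\rm fin}_{\widehat F}(\rho,z)=\frac{\widehat F(\rho)(\{z\}\times\cdot\,)}{\rho(\{z\})},\qquad d_{\rm anc}(\widehat F,\widehat H)=\sup_{\mathcal I}W_1\big(K^{\rm fin}_{\widehat F},K^{\rm fin}_{\widehat H}\big).
$$

A kernel $K:\mathcal X\to\mathcal P(E)$ *represents* $\widehat F$ if $\widehat F(\mu)(\mathrm dz,\mathrm dy)=\mu(\mathrm dz)K(\mu,z;\mathrm dy)$ for every $\mu$. In that case $\widehat F$ preserves ancestry and

$$
K^{\rm fin}_{\widehat F}=K|_{\mathcal I}.\tag{3}
$$

A network is compared with $\widehat F$ through the map that its kernel represents.

**Theorem A (Characterization and universality; SJT).** *Let $\widehat F:\mathcal P(E)\to\mathcal P(E^2)$ be continuous and fix $h>0$. The following four statements are equivalent.*

*(i) $\widehat F$ preserves ancestry, and some nondecreasing $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=\omega(0+)=0$ satisfies, on $\mathcal I$,*

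$$
W_1\big(K^{\rm fin}_{\widehat F}(\rho,z),K^{\rm fin}_{\widehat F}(\rho',z')\big)\le\omega\big(W_1(\rho,\rho')+|z-z'|\big).\tag{4}
$$

*(ii) Exactly one jointly continuous kernel $K$ represents $\widehat F$.*

*(iii) $\widehat F$ preserves ancestry and is a $d_{\rm anc}$-limit of single blocks with contextual jump maps and marks uniform on $[0,1]$.*

*(iv) $\widehat F$ preserves ancestry and is a $d_{\rm anc}$-limit of finite compositions of blocks with marks uniform on $\{-1,+1\}$, in which only the rates depend on the context.*

*The approximating blocks keep all states in $E$ and can be taken exchange symmetric. For every accuracy and context size, it suffices to use one head per attention layer, query–key dimension one, and embedding dimension at most $5d+4$.*

**Interpretation.** This is the full statement of SJT, with explicit values for the dimension bounds. As there, internal depth, MLP widths, and the number of blocks in (iv) may grow with the accuracy.

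**How the proof is shortened.** There are three changes. First, attention is used only to average, so it implements a dense class of functions exactly. Second, we approximate only on compact sets where the target is evidently continuous, so nothing has to be smoothed, cut off, or extended. Third, all moves are recorded and the last one determines the output.

| Task | Proof in SJT | Proof here |
|---|---|---|
| Coefficients | Imported universality theorem, external-query reduction, layerwise simulation of normalization (A.1–A.3) | Stone–Weierstrass and an exact three-step loop |
| One-block sampler | Smoothed selector (B.2) | The step function itself |
| Memory | Relative interior, cutoffs, projections, global Lipschitz recovery and decoder (B.6) | Formula (8) |
| Selection | Positive weights, stick-breaking, eligibility cutoff, trials calibrated by $n$th roots (B.7) | Telescoping product (11) |
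| Learned contexts | Nonlinear error recursion (its equation (35)) | None, by identity (10) |

**Standard facts used.** Beyond elementary topology and probability, we use two facts about a compact metric space $Y$.

- A subalgebra of $C(Y)$ that contains the constants and separates points is uniformly dense (Stone–Weierstrass).
- The space $(\mathcal P(Y),W_1)$ is compact, has the topology of weak convergence, and contains the finitely supported measures as a dense subset (Villani, 2009, Chapter 6).

## 3 Stochastic depth: a logarithmic bound

Let $0<\varepsilon<D$, and suppose $E$ has an $\varepsilon/4$-net of $m$ points. SJT attains error $\varepsilon$ in (iv) with $2+(m-1)\lceil\log_2(4mD/\varepsilon)\rceil$ blocks. Our proof of Theorem A uses $2+m\lceil\log_2(2D/\varepsilon)\rceil$, which is never more (Appendix C). A different selection rule makes the dependence on $m$ logarithmic.

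**Theorem A′ (Logarithmically many blocks).** *Under the equivalent conditions of Theorem A, error at most $\varepsilon$ in (iv) is attained with*

$$
2+\big\lceil\log_{8/7}(4m^2D/\varepsilon)\big\rceil
$$

*blocks, with the same symmetry and dimension bounds. In particular, $O(d\log(2D/\varepsilon))$ blocks suffice, with an absolute implied constant.*

## 4 Perspective: what the construction costs

The depth bounds count stochastic blocks only. Like the original theorem, they do not control the sizes or weights of the modules. Our copies of $E$ become extremely small, so the construction presumes exact real arithmetic and is not proposed as a numerical method. The continuous-depth and kinetic theorems of SJT are separate results and are not treated here.

## A COEFFICIENTS FROM ONE AVERAGING HEAD

A *shallow function* on $\mathbb R^d$ is a finite linear combination of positive parts of affine functions. An *averaging network* is a map $\mathcal P(E)\times\mathbb R^r\to\mathbb R^k$ of the form

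$$
N(\mu,q)=\sum_{j=1}^Jv_j\Big(\langle a_j,q\rangle+\int\phi_j\,\mathrm d\mu\Big)_+,\qquad v_j\in\mathbb R^k,\quad a_j\in\mathbb R^r,\quad\phi_j\text{ shallow}.\tag{5}
$$

**Lemma A.1 (Averaging is enough).**

*(a) Shallow functions are uniformly dense in $C(Z)$ for every compact $Z\subset\mathbb R^d$. Averaging networks are uniformly dense in $C(S;\mathbb R^k)$ for every compact $S\subset\mathcal P(E)\times\mathbb R^r$.*

*(b) Every averaging network is computed exactly by a module with one head, normalized or not, query–key dimension one, and embedding dimension $d+r+k+3$.*

*Proof.* (a) Let $V$ be a linear space of continuous functions on a compact metric space, containing the constants and separating points. The span of $\{e^f:f\in V\}$ is an algebra with the same two properties, so it is dense. On an interval containing the range of $f$, the exponential is a uniform limit of piecewise linear functions. Thus $e^f$ is a uniform limit of combinations of $1$ and functions $(f-t)_+$, $t\in\mathbb R$. Hence the span of $\{f_+:f\in V\}$ is dense.

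Taking for $V$ the affine functions gives the first claim. In particular, integrals of shallow functions separate measures on $E$. We may therefore take for $V$ the functions $\langle a,q\rangle+\int\phi\,\mathrm d\mu$ on $S$, with $\phi$ shallow. This gives the second claim, one output coordinate at a time.

(b) Use tokens $(y,q,s,t,\Sigma,1)\in\mathbb R^{d+r+1+1+k+1}$. A context point $y$ enters as $(y,0,0,0,0,1)$ and the query as $(0,q,0,0,0,1)$. For $j=1,\dots,J$, apply to all tokens

$$
(s,t)\leftarrow\big(\phi_j(y),\langle a_j,q\rangle\big),\qquad t\leftarrow t+(\text{context mean of }s),\qquad \Sigma\leftarrow\Sigma+v_jt_+ .
$$

The first and third steps are residual MLPs, since linear maps are ReLU networks. The second is a residual head with zero query and key matrices, whose scores and normalizer all equal one. The register $y$ never changes, so the mean is $\int\phi_j\,\mathrm d\mu$. The query ends with $\Sigma=N(\mu,q)$. □

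Evaluating an averaging network at both members of a pair gives another averaging network, with the pair query as input. An MLP can also branch exactly on a mark $\xi=\pm1$, because

$$
t\,\mathbf 1_{\{\xi=1\}}=(t+M\xi)_+-M\xi_+\qquad(|t|\le M).\tag{6}
$$

All modules below have $r=2d+1$ and $k\le2d$, which gives the bound $5d+4$.

## B THE CHARACTERIZATION AND ITS TWO REALIZATIONS

We prove (i)⇒(ii), that (ii) implies (iii) and (iv), and that each of these implies (i). The case $D=0$ is trivial, so assume $D>0$.

### B.1 Extension and closure

Since $W_1\le D$, condition (4) says precisely that $K^{\rm fin}_{\widehat F}$ is uniformly continuous on $\mathcal I$.

On compact metric spaces, $\int f(a,y)\,\pi_a(\mathrm dy)$ is continuous in $a$ whenever $f$ and $a\mapsto\pi_a$ are continuous. Indeed, $a_n\to a$ implies $f(a_n,\cdot)\to f(a,\cdot)$ uniformly. Applied to iterated integrals of test functions, this shows that a continuous kernel represents a continuous map. It also shows that the kernels (1) and their compositions (2) are continuous. This covers deterministic updates $G$ as well, viewed as kernels $\delta_{G(\mu,z)}$.

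*Proof of (i)⇒(ii).* The set $\mathcal I$ is dense in $\mathcal X$, as it contains $((1-s)\rho+s\delta_z,z)$ for all finitely supported $\rho$, all $z$, and $0<s<1$. Since $\mathcal P(E)$ is complete, $K^{\rm fin}_{\widehat F}$ extends to a continuous kernel $K$ on $\mathcal X$. By ancestry preservation, the map represented by $K$ agrees with $\widehat F$ at finitely supported measures. Both maps are continuous, so they agree everywhere. Uniqueness follows from (3) and density. □

*Proof that (iii) and (iv) each imply (i).* Network kernels are uniformly continuous on the compact space $\mathcal X$. By (3), $K^{\rm fin}_{\widehat F}$ is a uniform limit of their restrictions, so it is uniformly continuous. □

By (3), it remains to approximate a continuous kernel $K$ uniformly in $x=(\mu,z)\in\mathcal X$. Fix $0<\varepsilon<D$ and an $\varepsilon/4$-net $y_1,\dots,y_m\in E$. Normalize the functions $(\varepsilon/3-|y-y_a|)_+$ to a partition of unity $\psi_1,\dots,\psi_m$ on $E$, and put

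$$
p_a(x)=\int\psi_a(y)\,K(x;\mathrm dy),\qquad K_\varepsilon(x)=\sum_{a=1}^mp_a(x)\,\delta_{y_a}.\tag{7}
$$

The weights $p_a$ are continuous. Sending $y$ to $y_a$ with probability $\psi_a(y)$ shows that $W_1(K(x),K_\varepsilon(x))\le\varepsilon/3$. It therefore suffices to approximate $K_\varepsilon$.

### B.2 One block with a contextual jump map

*Proof of (ii)⇒(iii).* Let $c_a=p_1+\dots+p_a$, and set $Y(x,u)=y_a$ for the least $a$ with $u\le c_a(x)$. For $u$ uniform on $[0,1]$, $Y(x,u)$ has law $K_\varepsilon(x)$. For $\eta>0$, the function $Y$ is locally constant on the compact set

$$
S=\{(x,u)\in\mathcal X\times[0,1]:\ |u-c_a(x)|\ge\eta\text{ for all }a\}.
$$

Lemma A.1 gives an averaging network $N$ within $\eta$ of $Y$ on $S$. Take the exchange-symmetric block

$$
\lambda=h^{-1},\qquad\Phi(\mu,z,z_*,u)=\big(\Pi_EN(\mu,z,u),\ \Pi_EN(\mu,z_*,u)\big).
$$

Projection does not increase the error. For each $x$, the marks with $(x,u)\notin S$ have probability at most $2m\eta$. Coupling through $u$ puts the block's kernel within $\eta+2m\eta D$ of $K_\varepsilon$, and $\eta$ is arbitrary. □

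### B.3 Contextual rates and recorded histories

We first show that rates alone can simulate any finite sequence of coin tosses with success probabilities at most one half.

**Lemma B.1 (Blocks can toss and record coins).** *Let $\theta_\ell:\mathcal X\times\{0,1\}^{\ell-1}\to[0,\frac12]$ be continuous for $1\le\ell\le L$, and let $g:\{0,1\}^L\to E$. Given $x\in\mathcal X$, draw bits $B=(B_1,\dots,B_L)$ with*

$$
\mathbb P(B_\ell=1\mid B_{<\ell})=\theta_\ell(x,B_{<\ell}).
$$

*Then $x\mapsto\operatorname{Law}(g(B))$ is a uniform limit of kernels of compositions of $L+2$ exchange-symmetric blocks of the type in (iv).*

*Proof.* **Memory.** Choose $o,e\in E$ with $|e-o|=D$. For $z\in E$ and $b\in\{0,1\}^L$, define

$$
T(z,b)=o+2^{-k(b)}\Big(\frac{z+2e}{3}-o\Big),\qquad k(b)=\sum_{\ell=1}^L2^{\ell-1}b_\ell .\tag{8}
$$

This point lies in $E$ by convexity. Since $(z+2e)/3$ is within $D/3$ of $e$, the distance from $T(z,b)$ to $o$ lies in $2^{-k(b)}[2D/3,D]$. These intervals are disjoint, so $T(z,b)$ determines $b$, and then $z$. Thus $T$ is a continuous injection of a compact space. Its image $Z$ is compact, and its inverse $(R,\beta):Z\to E\times\{0,1\}^L$ is continuous.

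The affine map $U_\ell(w)=o+2^{-2^{\ell-1}}(w-o)$ sends $E$ into $E$. Applied to $T(z,b)$ with $b_\ell=0$, it changes that bit to $1$ and nothing else.

**Blocks.** Fix $\eta>0$. Lemma A.1, followed by clipping or projection, gives

- clipped averaging networks $\alpha_\ell(\rho,w)\in[0,1]$ within $\eta$ of the continuous functions $2\theta_\ell\big((R_\#\rho,Rw),\beta(w)_{<\ell}\big)$ on $\mathcal P(Z)\times Z$;
- a projected MLP $\Gamma:E\to E$ within $\eta$ of $g\circ\beta$ on $Z$.

The first and last blocks have rate $h^{-1}$. They apply the affine map $T(\cdot,0)$ and the decoder $\Gamma$, respectively, to both members of the pair. Between them, for $\ell=1,\dots,L$, use

$$
(h\lambda,\ \Phi)(\rho,w,w_*,\xi)=\begin{cases}\big(\alpha_\ell(\rho,w),\ (U_\ell w,\,w_*)\big),&\xi=+1,\\ \big(\alpha_\ell(\rho,w_*),\ (w,\,U_\ell w_*)\big),&\xi=-1.\end{cases}\tag{9}
$$

These coefficients are admitted by (6). They are exchange symmetric under $\xi\mapsto-\xi$, and $\Phi$ ignores the context. By (1), the block moves $w$ to $U_\ell w$ with probability $\alpha_\ell(\rho,w)/2$ and otherwise leaves it in place.

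**Error.** Each $U_\ell$ is offered only once. So, whatever the rates, a particle started at $z$ stays at points $T(z,B')$ between encoding and decoding, where $B'$ records its moves so far. Drawing $z$ from $\mu$ shows that every intermediate context $\rho$ of the actual network satisfies

$$
\rho\in\mathcal P(Z),\qquad R_\#\rho=\mu .\tag{10}
$$

For the input $x=(\mu,z)$, it follows that $\mathbb P(B'_\ell=1\mid B'_{<\ell})$ is within $\eta$ of $\theta_\ell(x,B'_{<\ell})$. Generate $B_\ell$ and $B'_\ell$ from a common uniform variable, fresh for each $\ell$. The first disagreement occurs at any given step with probability at most $\eta$, so $\mathbb P(B\ne B')\le L\eta$. The output law is therefore within $\eta+L\eta D$ of $\operatorname{Law}(g(B))$, uniformly in $x$. □

*Proof of (ii)⇒(iv).* Let $n=\lceil\log_2(2D/\varepsilon)\rceil$ and $L=mn$. Form a list of weighted points $(s_\ell,\tilde y_\ell)_{\ell=0}^L$ by starting with $(1,y_1)$ and appending, for $i=0,\dots,n-1$, the round

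$$
\big(2^ip_1(x),y_1\big),\ \dots,\ \big(2^ip_m(x),y_m\big).
$$

Put $C_\ell=s_0+\dots+s_\ell\ge1$, so that $C_L=2^n$. The total weight before round $i$ is $2^i$, and no weight in that round exceeds it. Hence $\theta_\ell=s_\ell/C_\ell$ is continuous in $x$ and at most $\frac12$ for $\ell\ge1$.

Toss independent coins $B_1,\dots,B_L$ with these probabilities. Let $J$ be the index of the last success, with $J=0$ if there is none. Then

$$
\mathbb P(J=\ell)=\frac{s_\ell}{C_\ell}\prod_{j=\ell+1}^L\frac{C_{j-1}}{C_j}=\frac{s_\ell}{2^n},\qquad0\le\ell\le L.\tag{11}
$$

The map $g(B)=\tilde y_J$ does not depend on $x$, and $g(B)$ has law $2^{-n}\delta_{y_1}+(1-2^{-n})K_\varepsilon(x)$. This law is within $2^{-n}D+\varepsilon/3\le5\varepsilon/6$ of $K(x)$. Lemma B.1 now gives $2+mn$ blocks with uniform error below $\varepsilon$. This completes the proof of Theorem A. □

## C COUNTING THE STOCHASTIC BLOCKS

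**Comparison with the original count.** The net covers a segment of length $D$, so $m\ge2D/\varepsilon>2$. With $t=\log_2(2D/\varepsilon)$, we obtain

$$
(m-1)\lceil\log_2(4mD/\varepsilon)\rceil\ge(m-1)\lceil2t+1\rceil\ge2(m-1)\lceil t\rceil\ge m\lceil t\rceil .
$$

*Proof of Theorem A′.* Put $\gamma=\varepsilon/(4D)$ and $L=\lceil\log_{8/7}(m^2/\gamma)\rceil$. Let $\zeta$ be uniform on $\{0,1\}^L$. Products and inequalities of words are taken coordinatewise.

For words $b^1,\dots,b^m\in\{0,1\}^L$, call $\zeta$ *ambiguous* if $b^a\zeta\le b^{a'}$ for some $a\ne a'$. If the words are drawn independently and uniformly, each coordinate violates a given such inequality with probability $1/8$. Ambiguity then has probability at most $m^2(7/8)^L\le\gamma$. By averaging, we can fix words for which $\zeta$ is ambiguous with probability at most $\gamma$. Set $g(b)=y_a$ for the least $a$ with $b\le b^a$, and $g(b)=y_1$ if there is none.

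Independently of $\zeta$, draw an index $A$ with the positive probabilities $\bar p_a(x)=(1-\gamma)p_a(x)+\gamma/m$, and let $B=b^A\zeta$. Unless $\zeta$ is ambiguous, $g(B)=y_A$. Therefore

$$
W_1\big(\operatorname{Law}(g(B)),K(x)\big)\le2\gamma D+\varepsilon/3=5\varepsilon/6 .
$$

The probability of any given prefix of $B$ is a fixed nonnegative combination of the $\bar p_a(x)$. It is thus either identically zero, or positive and continuous on $\mathcal X$. Define $\theta_\ell$ as the conditional probability of $B_\ell=1$ given the prefix, and as zero for impossible prefixes. This function is continuous. It is at most $\frac12$, because $B_\ell\le\zeta_\ell$ and $\zeta_\ell$ is independent of $B_{<\ell}$. Lemma B.1 gives $L+2$ blocks with error below $\varepsilon$.

Finally, a maximal $\varepsilon/4$-separated subset of $E$ is an $\varepsilon/4$-net, and comparison of volumes gives $m\le(1+8D/\varepsilon)^d$. For this net, $L=O(d\log(2D/\varepsilon))$. □
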